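\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\cond}{cond}

\begin{document}
\title{Optimal convergence radius of inexact Newton-like methods\\ with large forcing terms under majorant condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The local theorem of Ferreira and Gon\c calves for inexact Newton-like methods requires each forcing term to be of the order of the inverse condition number of the preconditioned derivative. We prove a theorem under majorant condition which contains theirs and removes this restriction, by taking into account how much the preconditioner changes from one step to the next. The errors are bounded by a recursion in two real variables. For the inexact Newton method, and for Newton-like methods with a given relative error in the derivative, the bound is attained at every iteration for the usual majorant functions. Hence the resulting convergence radius is optimal. For a fixed preconditioner we obtain the exact range of admissible forcing terms. In the Lipschitz case, the optimal radius in the theorem of Dembo, Eisenstat and Steihaug is shown to be $(1-\theta)/[K(1+\theta c)^2]$ up to absolute constants, where $\theta$ is the forcing term, $K$ the affine invariant Lipschitz constant and $c$ the condition number at the solution.

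\medskip
\noindent
\textsc{AMSC}: 49M15, 65H10, 65J15, 90C30.
\end{abstract}

\section{Introduction}\label{sec:int}
Inexact Newton methods are a standard tool for solving a nonlinear equation
\[
F(x)=0,
\]
where $F:\Omega\to Y$ is continuously differentiable, $\Omega\subseteq X$ is open, and $X$, $Y$ are Banach spaces, for instance $\mathbb{R}^m$ with an arbitrary norm. They go back to Dembo, Eisenstat and Steihaug \cite{DES}, who allowed a residual $r_k$ with $\|r_k\|\le\theta_k\|F(x_k)\|$ in the Newton equation. These authors proved local convergence to a solution $x_*$ with invertible derivative whenever $\theta_k\le\theta<1$. Their proof measures the error in the norm $\|F'(x_*)\,\cdot\,\|$ and does not supply a convergence radius.

We study the wider class of inexact Newton-like methods introduced by Morini \cite{Mor}. From a point $x_0\in\Omega$, these methods compute
\begin{equation}\label{eq:method}
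x_{k+1}=x_k+S_k,\qquad B_kS_k=-F(x_k)+r_k,\qquad \|P_kr_k\|\le\theta_k\|P_kF(x_k)\|,
\end{equation}
for $k=0,1,\ldots$. Here $\theta_k\ge0$ is the forcing term, $P_k:Y\to Y$ is an invertible preconditioner, and $B_k$ is an invertible operator with
\begin{equation}\label{eq:B}
\|B_k^{-1}F'(x_k)\|\le\omega_1,\qquad \|B_k^{-1}F'(x_k)-I\|\le\omega_2 .
\end{equation}
The inexact Newton method is the case $B_k=F'(x_k)$, $\omega_1=1$, $\omega_2=0$.

Ypma \cite{Ypma} estimated the convergence radius for an affine invariant residual test. For \eqref{eq:method}, convergence was studied by Morini \cite{Mor} under a Lipschitz condition, by Chen and Li \cite{CL} under the generalized Lipschitz condition of Wang \cite{Wang}, and by Ferreira and Gon\c calves \cite{FG} under a majorant condition. Convexity of the derivative of the majorant function, which is assumed in \cite{FG}, was later removed; see \cite{Fer} for Newton's method and \cite{Gon,GO} for inexact methods. Argyros and George \cite{AG} enlarged the radius by means of more precise majorant conditions. The theorems in \cite{FG,Gon,GO}, and all refinements of them known to us, rest on a hypothesis of Morini's type:
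\begin{equation}\label{eq:morini}
\theta_k\cond(P_kF'(x_k))\le\vartheta,\qquad \omega_1\vartheta+\omega_2<1 .
\end{equation}
For the inexact Newton method with condition number $10^4$, this means $\theta_k<10^{-4}$, although by \cite{DES} any constant forcing term below one gives local convergence. The restrictiveness of \eqref{eq:morini} is pointed out in the final section of \cite{FG}. The semi-local theorem of Ferreira and Svaiter \cite{FS} admits a fixed tolerance, but for the particular preconditioner $F'(x_0)^{-1}$.

The purpose of this paper is to obtain a convergence radius without \eqref{eq:morini} and to show that it is the best possible. Condition \eqref{eq:morini} arises because the whole error is multiplied by the condition number at every step. However, part of the new error is the previous residual, and this part is already controlled in the preconditioned norm. We follow it by a second majorizing sequence. Working in the norm of the residual test is the idea of \cite{DES}, and a pair of majorizing sequences, with a different meaning, is used in \cite{FS}. Our results are as follows.
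\begin{itemize}
\item Theorem~\ref{th:main} gives error bounds and a convergence radius for arbitrary forcing terms and preconditioners. It contains the main theorem of \cite{FG}. Where both theorems apply and the preconditioned derivative varies slowly, the new radius is strictly larger, unless it is limited by the domain (Corollary~\ref{cor:strict}).
\item Theorem~\ref{th:opt} shows that, for $\omega_1=1+\omega_2$ and every majorant function admitted in \cite{FG}, a single map in $\mathbb{R}^4$ attains all these error bounds. In particular, the radius is optimal.
\item For a fixed preconditioner $P$, a constant forcing term $\theta$, $c=\cond(PF'(x_*))$ and $\omega_1=1+\omega_2$, the range
\[
\theta<\frac{1-\omega_2}{(1+\omega_2)c}\qquad\text{allowed by \eqref{eq:morini} is enlarged to}\qquad \theta<\frac{1-\omega_2}{1-\omega_2+2\omega_2c},
\]
which cannot be enlarged further. An explicit formula gives the optimal radius within a factor of $4$ (Theorem~\ref{th:fixed}).
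\end{itemize}

Section~\ref{sec:not} fixes the notation. The two main theorems are stated in Section~\ref{sec:main}. The majorizing sequences are studied in Section~\ref{sec:maj} and related to the operator in Section~\ref{sec:rel}. The proofs are completed in Sections~\ref{sec:proof} and~\ref{sec:proofopt}. Section~\ref{sec:special} treats special cases, and Section~\ref{sec:final} describes what remains open.

\subsection{Notation and auxiliary results}\label{sec:not}
Throughout, $X$ and $Y$ are nonzero real Banach spaces, and $B(a,\delta)$ is the open ball with center $a$ and radius $\delta$. Linear operators are bounded and carry the operator norm, and $\cond(T):=\|T\|\|T^{-1}\|$. The $k$-th iterate of a real function $\Phi$ is written $\Phi^k$.

We call the method \eqref{eq:method} \emph{well defined} if $x_k\in\Omega$ and $F'(x_k)$ is invertible for every $k$, whatever admissible choices were made in the previous steps. The following form of Banach's Lemma follows from the Neumann series.

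\begin{lemma}\label{lem:banach}
If $A:X\to X$ is linear and $\|A-I\|\le w<1$, then $A$ is invertible, $\|A^{-1}\|\le1/(1-w)$ and $\|A^{-1}-I\|\le 1/(1-w)-1$.
\end{lemma}

\section{Local convergence of inexact Newton-like methods}\label{sec:main}
The quality of the preconditioner $P_k$ will be measured against a reference derivative $J_k$, which is either $F'(x_k)$ for all $k$ or $F'(x_*)$ for all $k$. Since the test in \eqref{eq:method} does not change when $P_k$ is multiplied by a positive number, we normalize:
\begin{equation}\label{eq:T}
T_k:=\|(P_kJ_k)^{-1}\|\,P_kJ_k,\qquad c_k:=\|T_k\|=\cond(P_kJ_k),\qquad d_k:=\|T_kT_{k-1}^{-1}\|\quad(k\ge1).
\end{equation}
The number $d_k$ measures the change between consecutive steps. As $\|T_k^{-1}\|=1$ for all $k$, we always have $d_k\le c_k$. Our main result is the following.

\begin{theorem}\label{th:main}
Let $\Omega\subseteq X$ be open and $F:\Omega\to Y$ continuously differentiable. Let $x_*\in\Omega$ be a zero of $F$ with $F'(x_*)$ invertible, let $0<R\le\infty$, and put $\kappa:=\sup\{t\in[0,R):B(x_*,t)\subset\Omega\}$. Suppose that $f,f_0:[0,R)\to\mathbb{R}$ are continuously differentiable and that, for $x\in B(x_*,\kappa)$ and $\tau\in[0,1]$,
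\begin{align}
\|F'(x_*)^{-1}[F'(x)-F'(x_*+\tau(x-x_*))]\|&\le f'(\|x-x_*\|)-f'(\tau\|x-x_*\|),\label{eq:maj}\\
\|F'(x_*)^{-1}[F'(x)-F'(x_*)]\|&\le f_0'(\|x-x_*\|)+1,\label{eq:center}
\end{align}
where
\begin{itemize}
\item[{\bf h1)}] $f(0)=f_0(0)=0$ and $f'(0)=f_0'(0)=-1$;
\item[{\bf h2)}] $f'$ and $f_0'$ are strictly increasing.
\end{itemize}
Let $\nu:=\sup\{t\in[0,\kappa):f_0'(t)<0\}$ and $n(t):=[tf'(t)-f(t)]/|f_0'(t)|$ for $t\in[0,\nu)$. Select one of the scalings
\[
\begin{array}{llll}
\textbf{\textup{(a)}}& J_k:=F'(x_k),& p(t):=1,& q(t):=n(t);\\[2pt]
\textbf{\textup{(b)}}& J_k:=F'(x_*),& p(t):=1/|f_0'(t)|,& q(t):=f_0(t)+t.
\end{array}
\]
Take $0\le\omega_2<\min\{1,\omega_1\}$ and non-negative sequences $\{\vartheta_k\}_{k\ge0}$, $\{\lambda_k\}_{k\ge1}$, and put
\[
h(t):=t+q(t),\qquad \psi(t,s):=\omega_2t+\omega_1[n(t)+p(t)s],\qquad \gamma_k:=\max\{0,(\omega_1-\omega_2)\vartheta_k-\lambda_k\}.
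\]
For $t_0\in[0,\nu)$ define, until some $t_k$ leaves $[0,\nu)$,
\begin{equation}\label{eq:rec}
s_0=\vartheta_0h(t_0),\qquad t_{k+1}=\psi(t_k,s_k),\qquad s_{k+1}=\vartheta_{k+1}h(t_{k+1})-\gamma_{k+1}s_k,
\end{equation}
and let
\begin{equation}\label{eq:sigma}
\sigma:=\sup\{t_0\in[0,\nu):\ t_k<\nu\text{ for all }k,\text{ and }t_k\to0\}.
\end{equation}
Consider the method \eqref{eq:method}--\eqref{eq:B} with $x_0\in B(x_*,\sigma)$ and
\begin{equation}\label{eq:forcing}
\theta_kc_k\le\vartheta_k\quad(k\ge0),\qquad \theta_kd_k\le\lambda_k\quad(k\ge1).
\end{equation}
Then the following statements hold, with $t_0=\|x_0-x_*\|$.
\begin{itemize}
\item[{\bf i)}] The method is well defined, $\{x_k\}$ lies in $B(x_*,\nu)$ and converges to $x_*$, and
\[
\|x_k-x_*\|\le t_k,\qquad k=0,1,\ldots.
\]
\item[{\bf ii)}] Suppose that some $\vartheta\ge0$ satisfies
\begin{equation}\label{eq:new}
\frac{\vartheta_k}{1+\gamma_k}\le\vartheta\quad(k\ge1),\qquad \omega_1\vartheta+\omega_2<1,
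\end{equation}
and let
\begin{equation}\label{eq:rho}
\Phi_\vartheta(t):=\psi(t,\vartheta h(t)),\qquad \rho_\vartheta:=\sup\{\delta\in(0,\nu):\Phi_\vartheta(t)<t\text{ for all }t\in(0,\delta)\}.
\end{equation}
Then $\rho_\vartheta>0$, $\sigma>0$ and $\limsup_k t_k^{1/k}\le\omega_1\vartheta+\omega_2$. If also $\vartheta_0\le\vartheta$, then $\sigma\ge\rho_\vartheta$, and $t_k\le\Phi_\vartheta^k(t_0)$ for all $k$ whenever $t_0<\rho_\vartheta$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:FG}
Condition \eqref{eq:maj} implies \eqref{eq:center} with $f_0=f$. The use of a separate center function is an idea of Argyros and his coauthors; cf.\ \cite{AG}.

Take $f_0=f$, scaling (a) and $\vartheta_k=\lambda_k=\vartheta$. As $d_k\le c_k$, conditions \eqref{eq:forcing} and \eqref{eq:new} reduce to \eqref{eq:morini}, and
\[
\Phi_\vartheta(t)=\omega_1(1+\vartheta)\big[f(t)/f'(t)-t\big]+(\omega_1\vartheta+\omega_2)t .
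\]
If $f'$ is convex, then $\Phi_\vartheta(t)/t$ is increasing \cite[Section 2.1]{FG}, so $\rho_\vartheta$ is the radius of \cite{FG}. For $x_0\in B(x_*,\rho_\vartheta)$ we may restart the theorem at each $x_k$. This gives $\|x_{k+1}-x_*\|\le\Phi_\vartheta(\|x_k-x_*\|)$, and hence the Q-linear estimate of \cite{FG}. Thus the main theorem of \cite{FG} and its version without convexity are particular cases of Theorem~\ref{th:main}.
\end{remark}

\begin{remark}
The improvement comes from the term $-\gamma_{k+1}s_k$ in \eqref{eq:rec}. For the inexact Newton method with constant parameters $\vartheta_k=\chi$ and $\lambda_k=\lambda$, condition \eqref{eq:new} can be met whenever $\lambda<1$, however large $\chi$ is.

In scaling (b) the number $d_k$ can be bounded without reference to $F$. Indeed, $1=\|T_k^{-1}\|\le\|T_{k-1}^{-1}\|\|T_{k-1}T_k^{-1}\|=\|T_{k-1}T_k^{-1}\|$, and therefore
\[
d_k\le\cond(T_kT_{k-1}^{-1})=\cond(P_kP_{k-1}^{-1}).
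\]
\end{remark}

The second theorem says that \eqref{eq:rec} is the exact worst case. It concerns $\omega_1=1+\omega_2$, the value for which the first inequality in \eqref{eq:B} follows from the second. This includes the inexact Newton method.

\begin{theorem}\label{th:opt}
Let $f=f_0$ be continuously differentiable on $[0,R)$ and satisfy {\bf h1}, {\bf h2} and
\begin{itemize}
\item[{\bf h3)}] $t\mapsto f'(t)-f'(\tau t)$ is non-decreasing for each $\tau\in[0,1]$.
\end{itemize}
Let $0<\kappa\le R$, $0\le\omega_2<1$ and $\omega_1=1+\omega_2$. Given $c\ge1$, $\theta_k\ge0$ and $\delta_k\in[1,c]$, put $\vartheta_k=\theta_kc$ and $\lambda_k=\theta_k\delta_k$. Let $X=Y=\mathbb{R}^4$ with the $\ell_1$ norm.

Then there is a map $F:B(0,\kappa)\to\mathbb{R}^4$, depending only on $f$, which satisfies the hypotheses of Theorem~\ref{th:main} with $x_*=0$ and has the following property. For either scaling and each $t_0\in[0,\nu)$, some run of \eqref{eq:method}--\eqref{eq:B} with forcing terms $\theta_k$, $c_k=c$ and $d_k=\delta_k$ satisfies
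\[
\|x_k-x_*\|=t_k\qquad\text{whenever }t_0,\ldots,t_{k-1}<\nu .
\]
Moreover, every ball centered at $x_*$ with radius larger than $\sigma$ contains the initial point of such a run which breaks down or does not converge to $x_*$. In scaling \textup{(b)} with $\delta_k\equiv1$, the preconditioner of these runs does not depend on $k$.
\end{theorem}

\begin{remark}
Condition {\bf h3} holds for the H\"older majorant $f'(t)=Kt^\alpha-1$. It also holds whenever $f'$ is convex and increasing: for $u<t$ and $\tau>0$, the interval $[u,t]$ is at least as long as $[\tau u,\tau t]$, and the mean slope of $f'$ on it is at least as large.
\end{remark}

The hypotheses of Theorem~\ref{th:main} are in force in Sections~\ref{sec:maj}--\ref{sec:proof}. Condition \eqref{eq:new} is assumed only where this is stated, and $\Phi_\vartheta$ is defined by \eqref{eq:rho} for every $\vartheta\ge0$.

\subsection{The majorant functions and the majorizing sequences}\label{sec:maj}
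Since $\Omega$ is open and $f_0'(0)=-1$, we have $0<\nu\le\kappa$. By {\bf h2}, $-1\le f_0'<0$ on $[0,\nu)$.

\begin{proposition}\label{pr:basic}
The functions $n$, $p$ and $q$ are continuous, non-negative and non-decreasing on $[0,\nu)$. Moreover, $p(0)=1$, and $n(t)/t\to0$ and $q(t)/t\to0$ as $t\to0$.
\end{proposition}
\begin{proof}
The function $1/|f_0'|$ is continuous and increasing, and equals $1$ at $0$. By {\bf h1},
\[
tf'(t)-f(t)=\int_0^t[f'(t)-f'(u)]\,du,\qquad f_0(t)+t=\int_0^t[f_0'(u)+1]\,du .
\]
By {\bf h2}, both integrals are non-negative and non-decreasing in $t$. They are $o(t)$ because $f'$ and $f_0'$ are continuous at $0$.
\end{proof}

In spite of the negative term, the recursion \eqref{eq:rec} preserves order.

\begin{proposition}\label{pr:mono}
For $k\ge1$, both components of the map
\[
(t,s)\mapsto\big(\psi(t,s),\ \vartheta_kh(\psi(t,s))-\gamma_ks\big)
\]
are continuous, non-negative and non-decreasing in $t$ and $s$ on the set where $0\le t<\nu$, $s\ge0$ and $\psi(t,s)<\nu$. Consequently, the set in \eqref{eq:sigma} is an interval containing $0$.
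\end{proposition}
\begin{proof}
For the first component, use Proposition~\ref{pr:basic}. The second one equals
\[
\vartheta_k\big[\omega_2t+\omega_1n(t)+q(\psi(t,s))\big]+\big[\omega_1\vartheta_kp(t)-\gamma_k\big]s,
\]
and the last bracket is non-negative, since $p\ge1$ and $\gamma_k\le\omega_1\vartheta_k$. By induction, $t_k$ and $s_k$ are continuous non-decreasing functions of $t_0$ which vanish at $t_0=0$. This gives the last statement.
\end{proof}

The next two results give a test for convergence and a test for its failure.

\begin{proposition}\label{pr:conv}
Assume \eqref{eq:new}. Then $\rho_\vartheta>0$, and $\limsup_k\Phi_\vartheta^k(u)^{1/k}\le\omega_1\vartheta+\omega_2$ for each $u\in[0,\rho_\vartheta)$. If, for such a $u$ and some $j\ge0$,
\begin{equation}\label{eq:test}
t_0,\ldots,t_j<\nu,\qquad t_j\le u,\qquad s_j\le\vartheta h(u),
\end{equation}
then $t_{j+k}\le\Phi_\vartheta^k(u)$ for all $k\ge0$, and $t_0\le\sigma$.
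\end{proposition}
\begin{proof}
By Proposition~\ref{pr:basic}, $\Phi_\vartheta(t)/t\to\omega_1\vartheta+\omega_2<1$ as $t\to0$. Hence $\rho_\vartheta>0$. The sequence $u_k:=\Phi_\vartheta^k(u)$ is non-increasing. Its limit is a fixed point of $\Phi_\vartheta$ in $[0,\rho_\vartheta)$, so it is $0$. The rate then follows from the limit of $\Phi_\vartheta(t)/t$.

We claim that $t_{j+k}\le u_k$ and $s_{j+k}\le\vartheta h(u_k)$. For $k=0$ this is \eqref{eq:test}. Assume it for some $k$, and put $i=j+k+1$. Proposition~\ref{pr:mono} gives $t_i\le u_{k+1}<\nu$ and
\[
s_i\le\vartheta_ih(u_{k+1})-\gamma_i\vartheta h(u_k)\le(\vartheta_i-\gamma_i\vartheta)h(u_{k+1})\le\vartheta h(u_{k+1}),
\]
where we used $u_{k+1}\le u_k$ and \eqref{eq:new}. This proves the claim, and so $t_0$ belongs to the set in \eqref{eq:sigma}.
\end{proof}

\begin{proposition}\label{pr:div}
Let $\vartheta\ge0$ satisfy $\vartheta_k=\vartheta(1+\gamma_k)$ for all $k\ge1$, and let $u\in(0,\nu)$ satisfy $\Phi_\vartheta(u)\ge u$. If $t_0,\ldots,t_j<\nu$, $t_j\ge u$ and $s_j\ge\vartheta h(u)$ for some $j$, then $\sigma\le t_0$.
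\end{proposition}
\begin{proof}
By Proposition~\ref{pr:mono}, it is enough to show that $t_0$ is not in the set in \eqref{eq:sigma}. We may suppose that $t_k<\nu$ for all $k$. If $t_k\ge u$ and $s_k\ge\vartheta h(u)$, the same proposition yields $t_{k+1}\ge\Phi_\vartheta(u)\ge u$ and
\[
s_{k+1}\ge\vartheta_{k+1}h(\Phi_\vartheta(u))-\gamma_{k+1}\vartheta h(u)\ge\vartheta h(u).
\]
Thus $t_k\ge u$ for all $k\ge j$.
\end{proof}

We also note that, by continuity and \eqref{eq:rho},
\begin{equation}\label{eq:fix}
\Phi_\vartheta(\rho_\vartheta)=\rho_\vartheta\qquad\text{whenever }\omega_1\vartheta+\omega_2<1\text{ and }\rho_\vartheta<\nu .
\end{equation}

\subsection{Relationship of the majorant functions with the non-linear operator}\label{sec:rel}
The first lemma collects the usual majorant estimates; compare \cite[Section 2.2]{FG}.

\begin{lemma}\label{lem:op}
Let $\|x-x_*\|\le t<\nu$. Put $J=F'(x)$ in scaling \textup{(a)} and $J=F'(x_*)$ in scaling \textup{(b)}. Then $F'(x)$ is invertible, and
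\begin{gather*}
\|F'(x)^{-1}F(x)-(x-x_*)\|\le n(t),\\
\|F'(x)^{-1}J-I\|\le p(t)-1,\qquad \|J^{-1}F(x)-(x-x_*)\|\le q(t).
\end{gather*}
\end{lemma}
\begin{proof}
Put $e=x-x_*$. By Proposition~\ref{pr:basic}, we may assume that $t=\|e\|$. Apply Lemma~\ref{lem:banach} to $A=F'(x_*)^{-1}F'(x)$ with $w=f_0'(t)+1$, as \eqref{eq:center} allows. It shows that $F'(x)$ is invertible, that $\|F'(x)^{-1}F'(x_*)\|\le1/|f_0'(t)|$, and that the second estimate holds in scaling (b). In scaling (a) that estimate is trivial.

Since $F(x)=\int_0^1F'(x_*+\tau e)e\,d\tau$, conditions \eqref{eq:maj} and \eqref{eq:center} give
\begin{align*}
\|F'(x_*)^{-1}[F(x)-F'(x)e]\|&\le\int_0^1[f'(t)-f'(\tau t)]\,t\,d\tau=tf'(t)-f(t),\\
\|F'(x_*)^{-1}F(x)-e\|&\le\int_0^1[f_0'(\tau t)+1]\,t\,d\tau=f_0(t)+t .
\end{align*}
The first line and the bound on $\|F'(x)^{-1}F'(x_*)\|$ prove the first estimate, which is also the third one in scaling (a). The second line is the third estimate in scaling (b).
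\end{proof}

The quantity majorized by $s_k$ is the preconditioned residual. Put
\[
z_k:=J_k^{-1}r_k,\qquad \beta_k:=\|T_kz_k\| .
\]
The operator $T_kJ_k^{-1}$ is a positive multiple of $P_k$, and $\|T_k^{-1}\|=1$. Hence the test in \eqref{eq:method} gives
\begin{equation}\label{eq:beta}
\|z_k\|\le\beta_k\le\theta_k\|T_kJ_k^{-1}F(x_k)\| .
\end{equation}
Together with Lemma~\ref{lem:op}, this shows that
\begin{equation}\label{eq:crude}
\beta_k\le\theta_kc_kh(t)\qquad\text{whenever }\|x_k-x_*\|\le t<\nu .
\end{equation}
The earlier analyses are based on this bound. The next lemma provides a second one, which uses the previous step.

\begin{lemma}\label{lem:step}
In the method \eqref{eq:method}--\eqref{eq:B}, suppose that $\|x_k-x_*\|\le t<\nu$ and $\beta_k\le s$, and put $t_+=\psi(t,s)$. Then
\begin{equation}\label{eq:step1}
\|x_{k+1}-x_*\|\le t_+,\qquad \|x_{k+1}-x_*-z_k\|\le t_+-(\omega_1-\omega_2)s .
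\end{equation}
If $t_+<\nu$, then $x_{k+1}\in\Omega$, $F'(x_{k+1})$ is invertible, and
\begin{equation}\label{eq:step2}
\beta_{k+1}\le\theta_{k+1}c_{k+1}\big[h(t_+)-(\omega_1-\omega_2)s\big]+\theta_{k+1}d_{k+1}s,
\end{equation}
where the bracket is non-negative.
\end{lemma}
\begin{proof}
Put $e=x_k-x_*$, $N=B_k^{-1}F'(x_k)$ and $C=F'(x_k)^{-1}J_k$. By \eqref{eq:method},
\[
x_{k+1}-x_*=e-NF'(x_k)^{-1}F(x_k)+NCz_k=y+Nz_k,
\]
where
\[
y:=(I-N)e-N\big[F'(x_k)^{-1}F(x_k)-e\big]+N(C-I)z_k .
\]
From \eqref{eq:B}, Lemma~\ref{lem:op} and $\|z_k\|\le s$ we get
\[
\|y\|\le\omega_2t+\omega_1n(t)+\omega_1[p(t)-1]s=t_+-\omega_1s .
\]
As $\|Nz_k\|\le\omega_1s$ and $\|Nz_k-z_k\|\le\omega_2s$, both inequalities in \eqref{eq:step1} follow.

Now let $t_+<\nu$, so that Lemma~\ref{lem:op} applies at $x_{k+1}$. Write $J_{k+1}^{-1}F(x_{k+1})=z_k+v$. By that lemma and \eqref{eq:step1},
\[
\|v\|\le q(t_+)+\|x_{k+1}-x_*-z_k\|\le h(t_+)-(\omega_1-\omega_2)s .
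\]
On the other hand, $\|T_{k+1}z_k\|\le\|T_{k+1}T_k^{-1}\|\beta_k\le d_{k+1}s$. So \eqref{eq:beta} gives $\beta_{k+1}\le\theta_{k+1}(c_{k+1}\|v\|+d_{k+1}s)$, which implies \eqref{eq:step2}.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:proof}
\begin{proof}
Since $t_0<\sigma$, Proposition~\ref{pr:mono} shows that $t_k<\nu$ for all $k$ and $t_k\to0$. We prove by induction that
\[
\|x_k-x_*\|\le t_k,\qquad \beta_k\le s_k .
\]
For $k=0$ this follows from \eqref{eq:crude} and \eqref{eq:forcing}. Assume it for some $k$, and apply Lemma~\ref{lem:step} with $(t,s)=(t_k,s_k)$. We obtain $\|x_{k+1}-x_*\|\le t_{k+1}<\nu$, so $x_{k+1}\in\Omega$ and $F'(x_{k+1})$ is invertible. Combining \eqref{eq:crude} and \eqref{eq:step2} with \eqref{eq:forcing}, we find
\[
\beta_{k+1}\le\vartheta_{k+1}h(t_{k+1})+\min\{0,\ \lambda_{k+1}-(\omega_1-\omega_2)\vartheta_{k+1}\}\,s_k=s_{k+1}.
\]
This proves item {\bf i}.

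For item {\bf ii}, recall from Proposition~\ref{pr:conv} that $\rho_\vartheta>0$, and fix $u\in(0,\rho_\vartheta)$. Either $\vartheta h(u)>0$, or else $\vartheta=0$ and $s_j=0$ for all $j\ge1$. Since $(t_1,s_1)\to(0,0)$ as $t_0\to0$, in both cases \eqref{eq:test} holds with $j=1$ for all small $t_0>0$. Hence $\sigma>0$.

If $t_0<\sigma$, then $t_k\to0$, and $s_k\to0$ because $\omega_1s_k\le t_{k+1}$. So \eqref{eq:test} holds for some $j$, and Proposition~\ref{pr:conv} gives the rate. Finally, if $\vartheta_0\le\vartheta$ and $t_0<\rho_\vartheta$, then \eqref{eq:test} holds with $j=0$ and $u=t_0$. This gives the last statement.
\end{proof}

Two consequences make the comparison with \cite{FG} precise. The first is that the radius is improved even when \eqref{eq:morini} holds. In scaling (a) with $f_0=f$ and $f'$ convex, the number $\rho_\chi$ below is the radius of \cite{FG} for the tolerance $\chi$.

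\begin{corollary}\label{cor:strict}
Let $\vartheta_k\equiv\chi$ and $\lambda_k\equiv\lambda$, where $\omega_1\chi+\omega_2<1$ and $\lambda<(\omega_1-\omega_2)\chi$. If $\rho_\chi<\nu$, then $\sigma>\rho_\chi$.
\end{corollary}
\begin{proof}
Here $\gamma_k\equiv\gamma>0$, and \eqref{eq:new} holds with $\vartheta=\chi/(1+\gamma)<\chi$. On $(0,\rho_\chi]$ we have $\Phi_\vartheta(t)<\Phi_\chi(t)\le t$, so $\rho_\vartheta>\rho_\chi$. Fix $u\in(\rho_\chi,\rho_\vartheta)$. For $t_0=\rho_\chi$, equality \eqref{eq:fix} gives
\[
t_1=t_0<u,\qquad s_1=(1-\gamma)\chi h(t_0)<\vartheta h(u).
\]
By continuity, \eqref{eq:test} holds with $j=1$ for some $t_0>\rho_\chi$. Proposition~\ref{pr:conv} concludes the proof.
\end{proof}

The second consequence is that the inexact Newton method keeps the radius $\rho_\vartheta$ and the majorizing sequence of the earlier theory under a rule in which the weight of the condition number tends to zero.

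\begin{corollary}\label{cor:fade}
Let $B_k=F'(x_k)$, $\omega_1=1$, $\omega_2=0$ and $0<\vartheta<1$. Take $u_0\in(0,\rho_\vartheta)$ and put
\[
u_k:=\Phi_\vartheta^k(u_0),\qquad \varepsilon_k:=1-\vartheta h(u_{k-1})/h(u_k),\qquad k\ge1 .
\]
Then $0\le\varepsilon_k<1$ and $\varepsilon_k\to0$. Suppose that $\|x_0-x_*\|\le u_0$ and, instead of \eqref{eq:forcing}, that
\[
\theta_0c_0\le\vartheta,\qquad \theta_k\big[\varepsilon_kc_k+(1-\varepsilon_k)d_k\big]\le\vartheta\quad(k\ge1).
\]
Then the method is well defined and $\|x_k-x_*\|\le u_k$ for all $k$.
\end{corollary}
\begin{proof}
We have $h(u_k)\ge u_k\ge\vartheta h(u_{k-1})>0$, so $0\le\varepsilon_k<1$. As in Proposition~\ref{pr:conv}, $u_k\to0$ and $u_k/u_{k-1}\to\vartheta$. Since $h(t)/t\to1$, it follows that $\varepsilon_k\to0$.

By \eqref{eq:crude}, $\beta_0\le\vartheta h(u_0)$. If $\|x_{k-1}-x_*\|\le u_{k-1}$ and $\beta_{k-1}\le\vartheta h(u_{k-1})$, then Lemma~\ref{lem:step} gives $\|x_k-x_*\|\le u_k$ and
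\[
\beta_k\le\theta_k\big[\varepsilon_kc_k+(1-\varepsilon_k)d_k\big]h(u_k)\le\vartheta h(u_k).\qedhere
\]
\end{proof}

For a fixed preconditioner and scaling (b) we have $d_k=1$. Corollary~\ref{cor:fade} then allows $\theta_k\to\vartheta$ on a ball whose radius does not depend on the condition number.

\subsection{Proof of Theorem \ref{th:opt}}\label{sec:proofopt}
\begin{proof}
\emph{The map.} Denote the canonical basis of $\mathbb{R}^4$ by $a_0,b_0,a_1,b_1$, and read the subscripts of $a$, $b$ and $\ell$ modulo $2$. Let $\ell_j$ be the linear functional equal to $1$ at $a_j,b_j$ and to $-1$ at $a_{j+1},b_{j+1}$. Then $\ell_1=-\ell_0$ and $\|\ell_j\|=1$. We write $b\ell$ for the operator $x\mapsto\ell(x)b$. With $g(t):=f(t)+t$, define
\[
F(x):=x+g\big(\max\{\ell_0(x),0\}\big)\,b_1+g\big(\max\{\ell_1(x),0\}\big)\,b_0,\qquad \|x\|<\kappa .
\]
Since $g(0)=g'(0)=0$, the map $F$ is continuously differentiable, $F(0)=0$ and $F'(0)=I$. Given $x$, choose $j$ with $u:=\ell_j(x)\ge0$. For $\tau\in[0,1]$ we have $F'(\tau x)=I+g'(\tau u)\,b_{j+1}\ell_j$. Hence, by $u\le\|x\|$ and {\bf h3},
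\[
\|F'(x)-F'(\tau x)\|=f'(u)-f'(\tau u)\le f'(\|x\|)-f'(\tau\|x\|).
\]
So \eqref{eq:maj} and \eqref{eq:center} hold.

Let $x$ be a non-negative combination of $a_k$ and $b_k$ with $\|x\|=t<\kappa$, and put $w=g'(t)=1+f'(t)$. Then $\ell_k(x)=t$, and
\begin{equation}\label{eq:ex1}
\begin{aligned}
F(x)&=x+g(t)b_{k+1},& F'(x)x&=x+wt\,b_{k+1},\\
F'(x)a_{k+1}&=a_{k+1}-w\,b_{k+1},\qquad& F'(x)b_{k+1}&=(1-w)\,b_{k+1}.
\end{aligned}
\end{equation}
If $t<\nu$, then $1-w=|f'(t)|$ and $n(t)=[wt-g(t)]/(1-w)$. With $J$ as in Lemma~\ref{lem:op}, it follows from \eqref{eq:ex1} that
\begin{equation}\label{eq:ex2}
\begin{gathered}
F'(x)^{-1}F(x)=x-n(t)b_{k+1},\qquad J^{-1}F(x)=x\mp q(t)b_{k+1},\\
F'(x)^{-1}Ja_{k+1}=a_{k+1}+[p(t)-1]b_{k+1},
\end{gathered}
\end{equation}
with the minus sign in scaling (a) and the plus sign in scaling (b).

\emph{The run.} Put $\delta_0:=1$, and define diagonal operators $T_k$ by
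\[
T_ka_k=\delta_ka_k,\qquad T_ka_{k+1}=a_{k+1},\qquad T_kb_0=c\,b_0,\qquad T_kb_1=c\,b_1 .
\]
Then $\|T_k^{-1}\|=1$, $\|T_k\|=c$ and $\|T_kT_{k-1}^{-1}\|=\max\{\delta_k,1/\delta_{k-1},1\}=\delta_k$. The operator $N_k:=I-\omega_2b_{k+1}\ell_k$ is invertible, with $\|N_k-I\|=\omega_2$ and $\|N_k\|\le\omega_1$. Start from $x_0=t_0b_0$ and choose
\[
P_k:=T_kJ_k^{-1},\qquad B_k:=F'(x_k)N_k^{-1},\qquad r_k:=s_kJ_ka_{k+1}.
\]
Then \eqref{eq:B} holds and $T_k$ is the operator in \eqref{eq:T}, so $c_k=c$ and $d_k=\delta_k$. In scaling (b) with $\delta_k\equiv1$, the operator $P_k$ does not depend on $k$.

Put $s_{-1}:=0$, and note that $t_k\ge s_{k-1}\ge0$, since $\omega_1p\ge1$. We claim that
\begin{equation}\label{eq:ex3}
x_k=s_{k-1}a_k+(t_k-s_{k-1})b_k\qquad\text{whenever }t_0,\ldots,t_{k-1}<\nu ,
\end{equation}
so that $\|x_k\|=t_k$. This is true for $k=0$. Assume it for some $k$ with $t_k<\nu$. By \eqref{eq:ex2}, and because $\gamma_k=\theta_k(c-\delta_k)$ for $k\ge1$,
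\[
\theta_k\|P_kF(x_k)\|=\theta_k\big[\delta_ks_{k-1}+c\,(t_k-s_{k-1})+c\,q(t_k)\big]=s_k=\|P_kr_k\| .
\]
Thus $r_k$ passes the test in \eqref{eq:method}. Again by \eqref{eq:ex2}, $F'(x_k)^{-1}[F(x_k)-r_k]=x_k-v$, where
\[
v:=s_ka_{k+1}+\big[n(t_k)+(p(t_k)-1)s_k\big]b_{k+1}.
\]
Since $\ell_k(x_k-v)=t_k+n(t_k)+p(t_k)s_k$ and $\omega_1=1+\omega_2$, we conclude that
\[
x_{k+1}=x_k-N_k(x_k-v)=v+\omega_2\big[t_k+n(t_k)+p(t_k)s_k\big]b_{k+1}=s_ka_{k+1}+(t_{k+1}-s_k)b_{k+1}.
\]
This proves \eqref{eq:ex3}.

\emph{Optimality of the radius.} A run breaks down at any non-negative combination $x$ of $a_k$ and $b_k$ with $\|x\|=\nu$. Indeed, either $\nu=\kappa$ and $x$ is outside the domain, or $f'(\nu)=0$ and $F'(x)b_{k+1}=0$ by \eqref{eq:ex1}. If $\sigma=\nu<\infty$, it is therefore enough to take $x_0=\nu b_0$.

If $\sigma<\nu$, take any $t_0\in(\sigma,\nu)$. If $t_k<\nu$ for all $k$, then $\|x_k\|=t_k$ does not tend to $0$, by \eqref{eq:sigma}. Otherwise, let $k$ be the first index with $t_k\ge\nu$. When the initial value decreases from $t_0$ to $0$, the numbers $t_0,\ldots,t_{k-1}$ stay below $\nu$, and $t_k$ decreases continuously to $0$. So $t_k=\nu$ for some initial value not exceeding $t_0$, and the corresponding run breaks down at $x_k$.
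\end{proof}

\section{Special cases}\label{sec:special}
We first specialize the two theorems to a fixed preconditioner, which includes the unpreconditioned test of \cite{DES}. Then we evaluate the radius under Lipschitz, H\"older and Smale conditions.

\subsection{Convergence result for a fixed preconditioner}
\begin{theorem}\label{th:fixed}
Let $F$, $x_*$, $f$, $f_0$, $\omega_1$ and $\omega_2$ be as in Theorem~\ref{th:main}, with scaling \textup{(b)}. Consider the method \eqref{eq:method}--\eqref{eq:B} with $P_k\equiv P$ and $\theta_k\le\theta$. Let $c\ge\cond(PF'(x_*))$, and put
\[
\gamma:=\theta\max\{0,(\omega_1-\omega_2)c-1\},\qquad \vartheta:=\frac{\theta c}{1+\gamma}.
\]
Let $\sigma$ be given by \eqref{eq:sigma} with $\vartheta_k\equiv\theta c$ and $\lambda_k\equiv\theta$.
\begin{itemize}
\item[{\bf i)}] Suppose that $\omega_1\vartheta+\omega_2<1$, which is the case if
\begin{equation}\label{eq:thr}
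\theta<\frac{1-\omega_2}{1-\omega_2+\omega_2(1+\omega_1-\omega_2)c}.
\end{equation}
Then $\sigma\ge\rho_\vartheta/(1+\gamma)>0$. For $x_0\in B(x_*,\sigma)$ the method is well defined and
\[
\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\le\mu<1,
\]
where $\mu$ is the larger root of $\mu^2-(\omega_2+\omega_1\theta c-\gamma)\mu-\gamma\omega_2=0$. If the first forcing term satisfies $\theta_0\le\theta/(1+\gamma)$, then the method is well defined and converges to $x_*$ for every $x_0\in B(x_*,\rho_\vartheta)$.
\item[{\bf ii)}] Suppose that $\omega_1=1+\omega_2$ and that $f_0=f$ satisfies {\bf h3}. Then $\sigma$ is the largest convergence radius valid for all problems with these data. If \eqref{eq:thr} fails, then $\sigma=0$. If \eqref{eq:thr} holds, then
\[
\frac{\rho_\vartheta}{1-\theta+\theta c}\le\sigma\le\frac{4\rho_\vartheta}{1-\theta+\theta c},
\]
and under the additional restriction $\theta_0\le\theta/(1+\gamma)$ the largest radius is exactly $\rho_\vartheta$.
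\end{itemize}
\end{theorem}
\begin{proof}
Here $T_k$ does not depend on $k$, so $c_k\le c$ and $d_k=1$. Thus \eqref{eq:forcing} holds, $\gamma_k\equiv\gamma$ and $\vartheta_k=\vartheta(1+\gamma)$. Inequality \eqref{eq:thr} can be rearranged as
\begin{equation}\label{eq:thr2}
\omega_1\theta c<(1-\omega_2)\big[1-\theta+(\omega_1-\omega_2)\theta c\big].
\end{equation}
The bracket is at most $1+\gamma$, so \eqref{eq:thr} implies $\omega_1\vartheta+\omega_2<1$. Whenever the latter inequality holds, we write $\rho=\rho_\vartheta$.

We prove item {\bf i}. Let $t_0<\rho/(1+\gamma)$ and $u=(1+\gamma)t_0$. The function $h(t)=f_0(t)+2t$ is convex and vanishes at $0$. Hence $s_0=\theta c\,h(t_0)\le\vartheta h(u)$, and Proposition~\ref{pr:conv} with $j=0$ gives $t_0\le\sigma$. So $\sigma\ge\rho/(1+\gamma)$.

For $t_0<\sigma$ we have $(t_k,s_k)\to(0,0)$, and by Proposition~\ref{pr:basic},
\[
\begin{pmatrix}t_{k+1}\\ s_{k+1}\end{pmatrix}=M\begin{pmatrix}t_k\\ s_k\end{pmatrix}+o(t_k+s_k),\qquad
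M:=\begin{pmatrix}\omega_2&\omega_1\\ \omega_2\theta c&\omega_1\theta c-\gamma\end{pmatrix}.
\]
The matrix $M$ is non-negative and its characteristic polynomial is the one in the statement, so its spectral radius is $\mu$. That polynomial is non-positive at $0$ and equals $(1+\gamma)(1-\omega_2-\omega_1\vartheta)>0$ at $1$. Thus $\mu<1$. For each $\varepsilon>0$ there is a norm on $\mathbb{R}^2$ in which $\|M\|\le\mu+\varepsilon$, and therefore $\limsup_kt_k^{1/k}\le\mu$. Now apply Theorem~\ref{th:main}\,{\bf i}. The last statement of item {\bf i} follows from Theorem~\ref{th:main} with $\vartheta_0=\vartheta$.

We turn to item {\bf ii}. The optimality of $\sigma$ is Theorem~\ref{th:opt} with $\delta_k\equiv1$. Now $\gamma=\theta c-\theta$, and the bracket in \eqref{eq:thr2} equals $1+\gamma$. If \eqref{eq:thr} fails, then $\omega_1\vartheta+\omega_2\ge1$, so $\Phi_\vartheta(t)\ge t$ on $(0,\nu)$. Proposition~\ref{pr:div} with $j=0$ and $u=t_0$ applies to every $t_0\in(0,\nu)$ and gives $\sigma=0$.

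Assume \eqref{eq:thr}. If $\rho=\nu$, then $\sigma\le\rho$ by definition. If $\rho<\nu$, the same inequality follows from \eqref{eq:fix} and Proposition~\ref{pr:div} with $j=0$ and $u=t_0=\rho$. This argument also applies when $\vartheta_0$ is lowered to $\vartheta$, which, with item {\bf i} and Theorem~\ref{th:opt}, proves the last assertion.

It remains to show that
\begin{equation}\label{eq:three}
\theta c\,\sigma\le3\rho ,
\end{equation}
for then $(1+\gamma)\sigma\le(1+\theta c)\sigma\le4\rho$. Suppose that \eqref{eq:three} is false, and take $t_0<\sigma$ with $\theta c\,t_0\ge3\rho$. Then
\[
s_0\ge3\rho,\qquad \nu>t_1\ge(1+\omega_2)s_0\ge3\rho .
\]
In particular $\rho<\nu$. Put $\bar s=\vartheta h(\rho)$ and $w=q'(\rho)=1+f'(\rho)$. By \eqref{eq:fix} we have $\bar s\le\rho$ and
\[
(1-w)(1-\omega_2)\rho=(1+\omega_2)\big[w\rho-q(\rho)+\bar s\big].
\]
Solving for $\bar s-q(\rho)$, we find $h(\rho)-\bar s=2\rho(w+\omega_2)/(1+\omega_2)$. As $q$ is convex and non-negative, $q(t_1)\ge q(3\rho)\ge2\rho w$. Consequently,
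\[
h(t_1)-s_0\ge\omega_2s_0+q(t_1)\ge2\rho(\omega_2+w)\ge h(\rho)-\bar s,
\]
and
\[
s_1=\theta s_0+\theta c\,[h(t_1)-s_0]\ge\theta\bar s+\theta c\,[h(\rho)-\bar s]=\theta c\,h(\rho)-\gamma\bar s=\bar s .
\]
Proposition~\ref{pr:div} with $j=1$ and $u=\rho$ gives $\sigma\le t_0$, a contradiction.
\end{proof}

\begin{remark}
For $c=10^4$, $\omega_2=10^{-3}$ and $\omega_1=1+\omega_2$, condition \eqref{eq:morini} requires a constant forcing term below $10^{-4}$, while \eqref{eq:thr} admits $\theta=0.047$. Conditions \eqref{eq:maj} and \eqref{eq:center} do not change when $F$ is replaced by $PF$. Hence item {\bf ii} remains true if only $P=I$ is allowed.
\end{remark}

For the inexact Newton method, \eqref{eq:thr} reads $\theta<1$, and
\begin{equation}\label{eq:newton}
1+\gamma=1-\theta+\theta c,\qquad \vartheta=\frac{\theta c}{1-\theta+\theta c},\qquad \mu=\theta .
\end{equation}
If moreover $f_0=f$, then for $t\in(0,\nu)$,
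\begin{equation}\label{eq:crit}
\Phi_\vartheta(t)<t\quad\Longleftrightarrow\quad 2f'(t)-(1-\vartheta)f(t)/t+2\vartheta<0 .
\end{equation}

\subsection{Convergence result for affine invariant Lipschitz condition}
We now quantify the theorem of \cite{DES}. A radius proportional to $(1-\theta)/(Kc^2)$ can be extracted from the usual argument in the weighted norm (cf.\ \cite[Chapter 6]{Kel}), and we do not claim it as new. The next theorem identifies the correct dependence on $\theta$ and $c$, and shows that it cannot be improved even in the Euclidean plane.

\begin{theorem}\label{th:lip}
Let $F:\Omega\to Y$ be continuously differentiable, with $F(x_*)=0$ and $F'(x_*)$ invertible. Let $K>0$, and suppose that $B(x_*,1/K)\subset\Omega$ and
\begin{equation}\label{eq:lip}
\|F'(x_*)^{-1}[F'(x)-F'(y)]\|\le K\|x-y\|,\qquad x,y\in B(x_*,1/K).
\end{equation}
Let $c\ge\cond(PF'(x_*))$ and $0\le\theta<1$. Then the inexact Newton method with $\|Pr_k\|\le\theta\|PF(x_k)\|$ is well defined, and $\limsup_k\|x_k-x_*\|^{1/k}\le\theta$, for every $x_0\in B(x_*,\sigma_L)$, where
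\[
\sigma_L:=\frac{2(1-\theta)}{K(1-\theta+\theta c)(3-3\theta+4\theta c)}\ \ge\ \frac{1-\theta}{2K(1+\theta c)^2}.
\]
Conversely, for all $K>0$, $c\ge1$ and $\theta\in[0,1)$ there is such a map on the Euclidean plane, with $P=I$ and $\cond(F'(x_*))=c$, and a run which does not converge to $x_*$ although
\[
\|x_0-x_*\|\le\frac{11(1-\theta)}{K(1+\theta c)^2}.
\]
\end{theorem}
\begin{proof}
Conditions \eqref{eq:maj} and \eqref{eq:center} hold with $f(t)=f_0(t)=Kt^2/2-t$ and $R=1/K$. By \eqref{eq:crit} and \eqref{eq:newton},
\[
\rho_\vartheta=\frac{2(1-\vartheta)}{K(3+\vartheta)}=\frac{2(1-\theta)}{K(3-3\theta+4\theta c)} .
\]
So the first part follows from Theorem~\ref{th:fixed}\,{\bf i}.

For the converse we use two maps of $x=(\xi,\eta)\in\mathbb{R}^2$. Both have $x_*=0$ and $F'(0)=\operatorname{diag}(1,c)$, and both satisfy \eqref{eq:lip} on the whole plane.

The first map, $F(x)=(\xi-K\xi|\xi|/2,\ c\eta)$, is built on the classical example behind the radius $2/(3K)$ of Newton's method; see \cite{TW,Wang}. Let $\xi_0=2(1-\theta)/[K(3-\theta)]$ and $x_0=(\xi_0,0)$. A direct computation gives $F(x_0)-2F'(x_0)x_0=-\theta F(x_0)$. Since $F$ is odd, $x_k=(-1)^kx_0$ is an admissible run, and $\|x_0\|\le(1-\theta)/K$.

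The second map, used for $\theta>0$, is of Rosenbrock type:
\[
F(x)=\big(\xi,\ c(\eta+K\xi^2/2)\big).
\]
Its derivative is invertible everywhere. If $r_k=(r_k',r_k'')$, then $\xi_{k+1}=r_k'$ and
\[
F(x_{k+1})=r_k+\big(0,\ cK(r_k'-\xi_k)^2/2\big).
\]
Put $y_k=\|F(x_k)\|$. Take $r_k=\theta y_kv_k$ with the unit vector $v_k=(\pm\sqrt{2/3},\sqrt{1/3})$, choosing the sign so that $r_k'\xi_k\le0$. Then $(r_k'-\xi_k)^2\ge2\theta^2y_k^2/3$, and
\[
y_{k+1}\ge\langle F(x_{k+1}),v_k\rangle\ge\theta y_k+\frac{cK\theta^2y_k^2}{3\sqrt3}.
\]
Hence $y_{k+1}\ge y_k$ whenever $y_k\ge\bar y:=3\sqrt3\,(1-\theta)/(cK\theta^2)$. The run starting at $x_0=(0,\bar y/c)$ has $y_0=\bar y$, so it does not converge to $0$.

With $a=27^{1/4}$, the better of the two examples has
\[
\|x_0\|\le\frac{1-\theta}{K}\min\Big\{1,\frac{a}{\theta c}\Big\}^2\le\frac{(1+a)^2(1-\theta)}{K(1+\theta c)^2},
\]
where the minimum is $1$ for $\theta=0$. Finally, $(1+a)^2<11$.
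\end{proof}

\subsection{Convergence result under H\"older and Smale conditions}
\begin{theorem}
Let $F:\Omega\to Y$ be continuously differentiable, with $F(x_*)=0$ and $F'(x_*)$ invertible. Let $c\ge\cond(PF'(x_*))$ and $0\le\theta<1$, and let $\vartheta$ be given by \eqref{eq:newton}. Assume one of the following conditions.
\begin{itemize}
\item[{\bf i)}] For some $K>0$ and $0<\alpha\le1$, the ball $B(x_*,K^{-1/\alpha})$ lies in $\Omega$, and on this ball the left-hand side of \eqref{eq:maj} is at most $K(1-\tau^\alpha)\|x-x_*\|^\alpha$. In this case put
\[
\rho:=\left[\frac{(1+\alpha)(1-\vartheta)}{K(1+2\alpha+\vartheta)}\right]^{1/\alpha}.
\]
\item[{\bf ii)}] $X=Y=\mathbb{R}^m$, $F$ is analytic, $\Gamma:=\sup_{j>1}\|F'(x_*)^{-1}F^{(j)}(x_*)/j!\|^{1/(j-1)}$ is positive and finite, and $B(x_*,1/\Gamma)\subset\Omega$. In this case put
\[
\rho:=\frac{5-\vartheta-\sqrt{16+(1-\vartheta)^2}}{4\Gamma}.
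\]
\end{itemize}
If $\|x_0-x_*\|<\rho/(1-\theta+\theta c)$, then the inexact Newton method with $\|Pr_k\|\le\theta\|PF(x_k)\|$ is well defined and $\limsup_k\|x_k-x_*\|^{1/k}\le\theta$.
\end{theorem}
\begin{proof}
In case {\bf i}, take $f(t)=f_0(t)=Kt^{1+\alpha}/(1+\alpha)-t$ and $R=K^{-1/\alpha}$. The inequality in \eqref{eq:crit} becomes $Kt^\alpha(1+2\alpha+\vartheta)<(1+\alpha)(1-\vartheta)$.

In case {\bf ii}, it is shown in \cite[Section 3.2]{FG} that \eqref{eq:maj} holds with $f(t)=t/(1-\Gamma t)-2t$ and $R=1/\Gamma$. Take $f_0=f$. With $y=1-\Gamma t$, the inequality in \eqref{eq:crit} becomes $2y^2+(1-\vartheta)y-2>0$.

In both cases the inequality is equivalent to $t<\rho$, and $f'(\rho)<0$. Hence $\rho_\vartheta=\rho$, and Theorem~\ref{th:fixed}\,{\bf i} applies.
\end{proof}

\section{Final remarks}\label{sec:final}
Condition \eqref{eq:morini} makes the error decrease at every step in the given norm, and convergence alone needs much less. When \eqref{eq:morini} is dropped, the loss of monotonicity cannot be avoided: the runs in Theorem~\ref{th:opt} satisfy $\|x_1-x_*\|\ge(\omega_1\vartheta_0+\omega_2)\|x_0-x_*\|$. This initial growth accounts for the divisor $1-\theta+\theta c$ in Theorem~\ref{th:fixed}, which disappears if the first linear system is solved more accurately.

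The optimality statements have two limitations. First, they are proved for $\omega_1=1+\omega_2$, $f_0=f$ and {\bf h3}. For other data Theorem~\ref{th:main} remains valid, but we do not claim that it is sharp. Second, $\sigma$ is optimal among radii valid for all norms, which is the setting of \cite{FG}. For the Euclidean norm, Theorem~\ref{th:lip} determines the optimal radius of the inexact Newton method only within a factor of $22$, and we leave its exact value open.

\begin{thebibliography}{99}
\bibitem{AG} I. K. Argyros and S. George, Improved local convergence analysis of inexact Newton-like methods under the majorant condition, \emph{Appl. Math. (Warsaw)} 42 (2015), 343--357.

\bibitem{CL} J. Chen and W. Li, Convergence behaviour of inexact Newton methods under weak Lipschitz condition, \emph{J. Comput. Appl. Math.} 191 (2006), 143--164.

\bibitem{DES} R. S. Dembo, S. C. Eisenstat and T. Steihaug, Inexact Newton methods, \emph{SIAM J. Numer. Anal.} 19 (1982), 400--408.

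\bibitem{Fer} O. P. Ferreira, Local convergence of Newton's method under majorant condition, \emph{J. Comput. Appl. Math.} 235 (2011), 1515--1522.

\bibitem{FG} O. P. Ferreira and M. L. N. Gon\c calves, Local convergence analysis of inexact Newton-like methods under majorant condition, \emph{Comput. Optim. Appl.} 48 (2011), 1--21. Section numbers refer to arXiv:0807.3903.

\bibitem{FS} O. P. Ferreira and B. F. Svaiter, A robust Kantorovich's theorem on the inexact Newton method with relative residual error tolerance, \emph{J. Complexity} 28 (2012), 346--363.

\bibitem{Gon} M. L. N. Gon\c calves, Inexact Gauss-Newton like methods for injective-overdetermined systems of equations under a majorant condition, \emph{Numer. Algorithms} 72 (2016), 377--392.

\bibitem{GO} M. L. N. Gon\c calves and F. R. Oliveira, An inexact Newton-like conditional gradient method for constrained nonlinear systems, arXiv:1705.07684.

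\bibitem{Kel} C. T. Kelley, \emph{Iterative Methods for Linear and Nonlinear Equations}, SIAM, Philadelphia, 1995.

\bibitem{Mor} B. Morini, Convergence behaviour of inexact Newton methods, \emph{Math. Comp.} 68 (1999), 1605--1613.

\bibitem{TW} J. F. Traub and H. Wo\'zniakowski, Convergence and complexity of Newton iteration for operator equations, \emph{J. Assoc. Comput. Mach.} 26 (1979), 250--258.

\bibitem{Wang} X. Wang, Convergence of Newton's method and uniqueness of the solution of equations in Banach space, \emph{IMA J. Numer. Anal.} 20 (2000), 123--134.

\bibitem{Ypma} T. J. Ypma, Local convergence of inexact Newton methods, \emph{SIAM J. Numer. Anal.} 21 (1984), 583--590.
\end{thebibliography}

\end{document}
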